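\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{observation}{Observation}
\newtheorem{theorem}{Theorem}

\newcommand{\A}{\mathcal{A}}
\newcommand{\R}{\mathcal{R}}
\newcommand{\s}{\mathcal{S}}
\newcommand{\C}{\mathcal{C}}
\newcommand{\pr}{\mathrm{pr}}
\newcommand{\stb}{\mathrm{st}}
\newcommand{\lin}{\mathsf{in}}
\newcommand{\lout}{\mathsf{out}}
\newcommand{\lund}{\mathsf{und}}
\newcommand{\PT}{\mathsf{P}}
\newcommand{\NP}{\mathsf{NP}}
\newcommand{\coNP}{\mathsf{coNP}}

\title{Admissibility in Strength-based Argumentation:\\ Tight Lower Bounds on Tree-like Attack Graphs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Strength-based Argumentation Frameworks (StrAFs) let weak arguments accrue in order to defeat a stronger one. On arbitrary attack graphs, most of their reasoning problems are known to cost no more than in Dung's frameworks, for the weak and the strong semantics alike. We determine how far this result extends to restricted attack graphs, when strengths are summed and written in binary. We show that skeptical acceptance under the preferred semantics is $\coNP$-complete on cacti and $\Pi_2^P$-complete at treewidth two, where Dung's frameworks are tractable. We then give matching algorithms. For every graph class defined by $2$-connected excluded minors, this settles the complexity of credulous acceptance, of verification and skeptical acceptance under the preferred semantics, and of acceptance under the stable semantics. Five cases arise. In particular, credulous acceptance is polynomial on outerplanar graphs however large the strengths are, and on some classes it is polynomial for the strong semantics but $\NP$-complete for the weak ones. We conclude by showing that, with strengths in unary, skeptical preferred acceptance is still $\coNP$-complete at treewidth three.
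\end{abstract}

\section{Introduction}

Dung's argumentation frameworks (AFs) \cite{Dung} describe conflicting information by a graph of attacks between arguments. Strength-based Argumentation Frameworks (StrAFs) \cite{RMDM} add a numerical strength to each argument, and let several attackers pool their strengths against a common target. Their semantics come in a strong version, which forbids any attack inside an extension, and a weak version, which forbids only successful ones. Bacquey, Mailly, Moraitis and Rossit \cite{BMMR} proved that, in both versions, credulous acceptance is $\NP$-complete, verification of preferred extensions is $\coNP$-complete, and skeptical preferred acceptance is $\Pi_2^P$-complete. For these problems, then, neither accrual nor the choice of version affects the complexity.

The lower bounds of \cite{BMMR} are inherited from AFs by giving strength $1$ to every argument. They give no information on the graphs for which AFs are easy, notably those of bounded treewidth \cite{Dunne,DPW}. Other extensions of AFs have been examined from this angle. Value-based frameworks are hard on trees \cite{Dunne}, and become tractable if the treewidth stays bounded when arguments with equal values are joined \cite{KOS}. For frameworks with explicitly listed collective attacks, tractability depends on which associated graph has bounded treewidth \cite{DKW}. In a StrAF the only data besides the graph is one number per argument, and we know of no earlier analysis of this kind.

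In this paper we show that both conclusions of \cite{BMMR} fail on very simple graphs (unless $\PT=\NP$), and we locate where they fail. We take the sum as aggregation operator and write strengths in binary. For every class of graphs defined by $2$-connected excluded minors, we determine the complexity of the three problems above and of stable acceptance (Theorem~\ref{thm:main} and Table~\ref{tab:main}). These classes include forests, cacti, outerplanar graphs, planar graphs and graphs of treewidth at most $k$. The answer depends on four obstructions.
\begin{itemize}
\item Triangles make skeptical preferred acceptance $\coNP$-hard.
\item The graphs $K_{2,t}$ make weak credulous acceptance $\NP$-hard.
\item The graphs $K_{3,t}$ give the three weak problems their full complexity.
\item The graphs $\Theta_t$, made of $t$ paths of length three between two vertices, give the three problems their full complexity in both versions.
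\end{itemize}
The main difficulty is to show that there is no other obstruction, since dynamic programming meets exponentially many partial sums. We prove that only polynomially many of them matter, because the graphs in question have edge cuts of logarithmic size once repeated neighbourhoods are removed. Finally, we show that large numbers are not the only source of hardness: with unary strengths, skeptical preferred acceptance is $\coNP$-complete at treewidth three (Theorem~\ref{thm:unary}).

\section{Background Notions}

A StrAF is a triple $\langle\A,\R,\s\rangle$, where $\A$ is a finite set of arguments, $\R\subseteq\A\times\A$ is the attack relation, and $\s$ gives each argument a positive integer strength. Strengths are in binary, except in Section~\ref{sec:unary}. We write $a\to b$ for an attack, $a\leftrightarrow b$ for a mutual attack, $\Gamma^-(a)$ for the set of attackers of $a$, and $\s(E)=\sum_{a\in E}\s(a)$. For the sum operator, the notions of \cite{RMDM,BMMR} take the following form.

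\begin{definition}[Semantics]
A set $E\subseteq\A$ \emph{defeats} $a$ if $\s(E\cap\Gamma^-(a))\ge\s(a)$, and $E^+$ is the set of arguments that $E$ defeats. The set $E$ \emph{defends} $a$ if $\s(\Gamma^-(a)\setminus E^+)<\s(a)$. It is \emph{strongly} ($S$-) \emph{conflict-free} if there is no attack within $E$, and \emph{weakly} ($W$-) \emph{conflict-free} if $E\cap E^+=\emptyset$. For $X\in\{S,W\}$, an $X$-conflict-free set $E$ is
\begin{itemize}
\item \emph{$X$-admissible} if it defends all its elements;
\item \emph{$X$-preferred} if it is a $\subseteq$-maximal $X$-admissible set;
\item \emph{$X$-stable} if $E\cup E^+=\A$.
\end{itemize}
\end{definition}

Stable extensions are admissible, and no conflict-free set contains a self-attacking argument. We say that $b$ \emph{individually defeats} $a$ if $\{b\}$ defeats $a$. In that case, every admissible set that contains $a$ defeats $b$.

The problem $X$-Cred asks whether a given argument is in some $X$-admissible set. It is also credulous acceptance for the complete and preferred semantics, since preferred extensions are complete \cite[Propositions 2 and 4]{BMMR}. The problem $\pr$-$X$-Ver asks whether a given set is $X$-preferred, and $\pr$-$X$-Skep asks whether a given argument is in every $X$-preferred extension. These problems are in $\NP$, $\coNP$ and $\Pi_2^P$ respectively \cite[Propositions 7--9]{BMMR}. The problems $\stb$-$X$-Cred and $\stb$-$X$-Skep, for the stable semantics, are in $\NP$ and $\coNP$. We do not treat skeptical acceptance under the complete semantics.

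The \emph{graph} of a StrAF is the simple undirected graph on $\A$ in which distinct arguments are adjacent if one attacks the other. Self-attacks are allowed and do not appear in the graph. We write $N(m)$ for the set of neighbours of a vertex $m$. A \emph{block} is a maximal $2$-connected subgraph or a bridge. For $t\ge2$, the graph $\Theta_t$ consists of two vertices joined by $t$ internally disjoint paths, each with two inner vertices. Observe that $K_{2,t}$ is a minor of both $\Theta_t$ and $K_{3,t}$.

We call a class $\C$ \emph{addable}, as in \cite{McD}, if it consists of the graphs that have no minor in some fixed set of $2$-connected graphs (each with at least three vertices). Such a class contains all forests, and contains a graph whenever it contains all its blocks. If it contains a graph with a cycle, then it contains the triangle.

We use Menger's theorem and the following results.
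\begin{description}
\item[(G1)] Since $\Theta_t$ is planar, there is $k=k(t)$ such that $\Theta_t$-minor-free graphs have treewidth at most $k$ \cite{RS}. Hence such a graph with $p$ vertices has at most $kp$ edges. For fixed $k$, a nice tree decomposition of width at most $k$ can be computed in polynomial time when one exists \cite{Bod,Cygan}.
\item[(G2)] For a vertex set $Q$, a \emph{$Q$-path} is a path whose two ends are distinct and in $Q$, and whose inner vertices are outside $Q$. If there are no $t$ vertex-disjoint $Q$-paths, then some set of at most $2t-2$ vertices meets all $Q$-paths \cite{Gallai}.
\end{description}

\section{Admissibility and the Structure of Attack Graphs}

This section prepares the algorithms. We first express admissibility by one inequality per argument, and then study cuts in graphs without a $\Theta_t$ minor.

\subsection{Labellings with Demands}

We adapt the admissible labellings of AFs \cite{Cam}. Fix $X\in\{S,W\}$. For $X=S$, two distinct arguments \emph{clash} if they are adjacent. For $X=W$, they clash if one individually defeats the other.

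\begin{definition}[Legal Labelling]
Let $L:\A\to\{\lin,\lout,\lund\}$. An argument $b$ gives \emph{credit} $\s(b)$ to $a$ if $b\to a$ and $\{L(a),L(b)\}=\{\lin,\lout\}$, and gives it no credit otherwise. A \emph{demand function} $d$ assigns a value $d(a,\lambda)\in\mathbb{Z}\cup\{+\infty\}$ to each argument $a$ and label $\lambda$. The labelling $L$ is \emph{clash-free} if no two arguments labelled $\lin$ clash. It is \emph{$d$-legal} if, in addition, every $a$ receives total credit at least $d(a,L(a))$. The \emph{standard demands} are
\[
d_0(a,\lin)=\s(\Gamma^-(a))-\s(a)+1,\qquad d_0(a,\lout)=\s(a),\qquad d_0(a,\lund)=0 .
\]
\end{definition}

\begin{lemma}\label{lem:label}
If $E$ is $X$-admissible, then the labelling $L_E$ that is $\lin$ on $E$, $\lout$ on $E^+$ and $\lund$ elsewhere is $d_0$-legal. Conversely, if $L$ is $d_0$-legal, then $L^{-1}(\lin)$ is $X$-admissible and defeats every argument labelled $\lout$.
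\end{lemma}

\begin{proof}
The standard demand for $\lout$ says that the arguments labelled $\lin$ defeat $a$. The standard demand for $\lin$ says that the attackers of $a$ not labelled $\lout$ have total strength less than $\s(a)$. This gives the first claim. For the second, let $E=L^{-1}(\lin)$ and $a\in E$. All arguments labelled $\lout$ are in $E^+$, so $E$ defends $a$. No member of $E$ is labelled $\lout$, so $E$ does not defeat $a$, and in particular $a$ does not attack itself. Thus $E$ is weakly admissible. If $X=S$, clash-freeness makes it strongly conflict-free.
\end{proof}

We \emph{forbid} a label at an argument by setting its demand to $+\infty$. By Lemma~\ref{lem:label}, forbidding $\lund$ everywhere yields exactly the stable extensions.

\subsection{Small Cuts}

All constants in this subsection depend only on $t$ and, in the first lemma, on $s$.

\begin{lemma}[Logarithmic Cuts]\label{lem:cut}
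Let $G$ be a graph with $n$ vertices, no $\Theta_t$ minor and no $K_{2,s}$ subgraph. Any two distinct vertices $u,v$ can be separated by deleting $O(\log n)$ edges.
\end{lemma}

\begin{proof}
Call \emph{flow of value $f\ge1$} an acyclic orientation $D$ of a subgraph of $G$ without isolated vertices, in which $u$ is a source of degree $f$, $v$ is a sink of degree $f$, and every other vertex has equal in- and out-degree. From $f$ edge-disjoint $u$--$v$ paths we get such a flow by orienting them and repeatedly deleting the edges of a directed cycle. By Menger's theorem it suffices to show that $f=O(\log n)$.

Let $\ell$ be the length of a longest directed path of $D$. Such a path runs from $u$ to $v$. We claim that $D$ has at most $\gamma\ell$ edges, where $\gamma=2tk(1+ks)$ and $k$ comes from (G1).

Let the \emph{height} $h(x)$ be the length of a longest directed path from $u$ to $x$. Only $u$ has height $0$, and only $v$ has height $\ell$. For each $x\ne u$ choose an in-neighbour $p(x)$ of height $h(x)-1$, and call it a \emph{parent}. Suppose that $t$ distinct parents $p(x_1),\dots,p(x_t)$ have the same height $i$. Then $1\le i\le\ell-2$, since there is only one parent at each of the heights $0$ and $\ell-1$. The vertices of height less than $i$ form a connected set, as parents lead to $u$. The vertices of height greater than $i+1$ form a connected set, as outgoing edges lead to $v$. Each $p(x_j)$ has a neighbour in the first set, and each $x_j$ has one in the second. Contracting both sets gives a $\Theta_t$ minor, a contradiction. So there are at most $t\ell$ parents.

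The same argument in the reversed flow gives each $x\ne v$ an out-neighbour $p'(x)$, with at most $t\ell$ distinct values. Let $C$ be the set of all values of $p$ and $p'$. Then $u,v\in C$ and $|C|\le2t\ell$. Each vertex $x\notin C$ of $D$ has two distinct neighbours $p(x),p'(x)\in C$. The pairs obtained in this way are the edges of a minor of $G$ on $C$, so there are at most $k|C|$ of them. Each pair arises from fewer than $s$ vertices $x$. Thus $D$ has at most $(1+ks)|C|$ vertices, and the claim follows from (G1).

If $f\ge2$, deleting the edges of a longest path, and then the isolated vertices, leaves a flow of value $f-1$. By the claim, this multiplies the number of edges by at most $1-1/\gamma$. After $f-1$ such steps an edge remains, so $(1-1/\gamma)^{f-1}n^2\ge1$. Hence $f\le1+2\gamma\ln n$.
\end{proof}

\begin{example}
The logarithm is necessary. On the vertices $0,1,\dots,2^j$, join consecutive multiples of $2^i$ for each $0\le i\le j$. This graph is outerplanar, and it has $j+1$ edge-disjoint paths from $0$ to $2^j$.
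\end{example}

A $\Theta_t$-minor-free graph may contain large subgraphs $K_{2,s}$. Inside a block, these can only come from repeated neighbourhoods.

\begin{lemma}\label{lem:twins}
Let $H$ be $2$-connected and $\Theta_t$-minor-free, and let $x\ne y$ be vertices of $H$. The common neighbours of $x$ and $y$ have at most $2t^2+4^t$ distinct neighbourhoods.
\end{lemma}

\begin{proof}
Let $Q=N(x)\cap N(y)$. Any $t$ disjoint $Q$-paths in $H-\{x,y\}$ would give a $\Theta_t$ minor. By (G2) there is $Y\supseteq\{x,y\}$ with $|Y|\le2t$ such that each component of $H-Y$ contains at most one vertex of $Q$.

Suppose that $m\in Q\setminus Y$ has a neighbour $m'\notin Y$. Since $H-m$ is connected, it contains a path from $m'$ to $Y$. Let $z_m$ be its first vertex in $Y$. Before $z_m$, the path stays in the component of $H-Y$ that contains $m$. If $t$ such vertices $m$ had the same $z_m=z$, we could take $z'\in\{x,y\}\setminus\{z\}$ and obtain $t$ internally disjoint paths $z',m,m',\dots,z$, hence a $\Theta_t$ minor. So there are at most $2t(t-1)$ such vertices. At most $2t$ further vertices of $Q$ lie in $Y$, and the neighbourhoods of all others are subsets of $Y$.
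\end{proof}

Call a vertex $m$ of a $\Theta_t$-minor-free graph $H$ \emph{heavy} if at least $t+1$ vertices of $H$ have neighbourhood $N(m)$. A heavy vertex has degree at most $t$, because $K_{t+1,t+1}$ contains $\Theta_t$. Its neighbours have degree greater than $t$, so they are not heavy.

\begin{lemma}[Separation]\label{lem:sep}
Let $H$ be $2$-connected and $\Theta_t$-minor-free, with $n$ vertices, and let $B$ be a set of at most $k(t)+1$ vertices. There are a set $Z\supseteq B$ of $O(\log n)$ vertices and a partition of $V(H)$ such that
\begin{enumerate}
\item each part contains at most one vertex of $B$;
\item each edge between different parts has both ends in $Z$, or has a heavy end $m$ with $N(m)\subseteq Z$.
\end{enumerate}
\end{lemma}

\begin{proof}
In each class of heavy vertices with equal neighbourhoods, keep one representative and the members of $B$, and delete the rest. By Lemma~\ref{lem:twins}, two vertices of the resulting graph $H'$ have at most $(2t^2+4^t)(t+k+2)$ common neighbours. We can therefore apply Lemma~\ref{lem:cut} in $H'$ to each pair from $B$. This gives a set $F$ of $O(\log n)$ edges such that each component of $H'-F$ contains at most one vertex of $B$.

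The parts are these components, with each deleted vertex added to the part of its representative. Let $Z$ consist of $B$, the ends of the edges of $F$, and the neighbours of those ends that are heavy in $H$. Then $|Z|=O(\log n)$. An edge of $H'$ between different parts is in $F$. Any other edge between different parts is $mz$, with $m$ deleted and $z$ in $H'$. If $m_0$ is the representative of $m$, then $m_0z\in F$, and so $N(m)=N(m_0)\subseteq Z$.
\end{proof}

\section{Complexity and Algorithms}

We prove the lower bounds first and the algorithms next, and then combine them into the classification.

\subsection{Lower Bounds}

Let $w_1,\dots,w_n$ and $T$ be positive integers, and write $w(I)=\sum_{i\in I}w_i$. A \emph{solution} is a set $I\subseteq[n]$ with $w(I)=T$. Deciding whether a solution exists is the $\NP$-complete problem \textsc{Subset Sum} \cite{Karp}. In its quantified version, $[n]$ is partitioned into $I_\forall$ and $I_\exists$, and the question is whether every $J\subseteq I_\forall$ equals $I\cap I_\forall$ for some solution $I$. This version is $\Pi_2^P$-complete \cite{BKLPR}.

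\paragraph{Cacti}
In the first reduction, an argument $c$ can be left neither accepted nor defeated by some preferred extension exactly when a solution exists.

\begin{proposition}\label{prop:cactus}
For $X\in\{S,W\}$, $\pr$-$X$-Skep is $\coNP$-hard on graphs whose blocks are edges and triangles.
\end{proposition}

\begin{proof}
Take an instance of \textsc{Subset Sum}. We may assume that $T\ge2$ and that $w_i\le T$ for all $i$. Let $K=T+1$. The arguments are $c,e,f,g,q$ and, for $i\in[n]$, $a_i,b_i,p_i,x_i,\bar x_i,y_i,\bar y_i$. We set
\[
\s(a_i)=w_i,\qquad \s(b_i)=Kw_i,\qquad \s(p_i)=(K-1)w_i,\qquad \s(g)=K(T-1),
\]
and give strength $KT$ to all other arguments. The attacks are
\begin{gather*}
c\leftrightarrow g,\qquad c\to e\to f\to q,\qquad c\to f,\qquad c\leftrightarrow a_i,\qquad a_i\to b_i\to c,\\
p_i\to p_i,\qquad p_i\to b_i,\qquad \bar x_i\leftrightarrow x_i\to a_i,\qquad \bar y_i\leftrightarrow y_i\to b_i .
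\end{gather*}
The blocks other than edges are the triangles $cef$ and $ca_ib_i$. For an admissible set $E$ we have $p_i\notin E\cup E^+$, and the following facts hold.
\begin{enumerate}
\item[(i)] $b_i\in E^+$ iff $y_i\in E$. Also, $E$ defends $b_i$ iff $a_i,y_i\in E^+$.
\item[(ii)] $a_i\in E^+$ iff $c\in E$ or $x_i\in E$.
\item[(iii)] If $E$ contains $e$, $f$, $g$ or some $a_i$, then $c\in E^+$.
\end{enumerate}
We show that some $X$-preferred extension omits $q$ iff there is a solution.

Let $I$ be a solution. The set $\{\bar x_i,\bar y_i\mid i\in I\}\cup\{x_i,y_i\mid i\notin I\}$ is admissible. Let $E$ be a preferred extension containing it. By (i), the arguments $b_i$ with $i\in I$ are not defeated. Their total strength is $KT$, so $c\notin E$. By (ii) and (i), $b_i\notin E$ for $i\in I$. For $i\notin I$, both $a_i$ and $b_i$ are defeated. Hence the attackers of $c$ in $E$ have strength at most $T+K(T-1)<KT$, and $c\notin E^+$. It follows that $e\notin E$, $f\notin E^+$ and $q\notin E$.

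Conversely, let $E$ be preferred with $q\notin E$. Say that a set $D$ \emph{can be added} if no attack joins a member of $D$ to a member of $E\cup D$, and $E\cup D$ defends every member of $D$. In this case $E\cup D$ is $X$-admissible, so $D\subseteq E$.

If $c\in E$, then $\{q\}$ can be added. If $c\in E^+$, then $e\notin E^+$, so $f\notin E$ and $\{e,q\}$ can be added. Therefore $c\notin E\cup E^+$, and by (iii) $E$ contains none of $e,f,g,a_1,\dots,a_n$. It contains no $b_i$ either, since otherwise $E\cup\{g\}$ would defeat $c$ and $\{g\}$ could be added. If $x_i\notin E$, then $\{\bar x_i\}$ can be added, so $x_i\in E^+$. The same holds for $y_i$.

Let $I=\{i\mid x_i\notin E\}$. If $w(I)\ge K$, then $\{g\}\cup\{a_i\mid i\in I\}$ defeats $c$ and can be added. So $w(I)\le T$. For $i\notin I$ we have $a_i\in E^+$, and then $y_i\in E$, since otherwise $\{b_i\}$ could be added by (i). So $b_i\in E^+$ for all $i\notin I$. Now $c$ has no neighbour in $E$, and it individually defeats $g$ and every $a_i$. Its attackers outside $(E\cup\{c\})^+$ thus have strength at most $Kw(I)$. Since $\{c\}$ cannot be added, $w(I)\ge T$. Hence $I$ is a solution.
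\end{proof}

\paragraph{The Graphs $\Theta_t$, $K_{2,t}$ and $K_{3,t}$}
Take a quantified instance, let $\omega=w([n])$, and assume $T\le\omega$. We build two StrAFs. Both contain \emph{items} $x_i\leftrightarrow\bar x_i$ for $i\in[n]$, which we call \emph{universal} if $i\in I_\forall$. A set of items is \emph{consistent} if it contains no pair $x_i,\bar x_i$. We write $\Lambda(I)=\{x_i\mid i\in I\}\cup\{\bar x_i\mid i\notin I\}$.

The StrAF $F_\Theta$ has four further arguments $c,\bar c,q,\bar q$. With $M=\omega+1$, the strengths are
\[
\s(x_i)=\s(\bar x_i)=w_i,\qquad \s(q)=\s(\bar q)=M,\qquad \s(c)=M+T,\qquad \s(\bar c)=M+\omega-T .
\]
Its further attacks are
\begin{gather*}
c\to c,\qquad \bar c\to\bar c,\qquad c\to\bar q\to\bar c\to q\to c,\\
x_i\to c,\ \ \bar x_i\to\bar c\quad(i\in[n]),\qquad\qquad c\to x_i,\ \ \bar c\to\bar x_i\quad(i\in I_\exists).
\end{gather*}
Its graph is a minor of $\Theta_{n+2}$.

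For the StrAF $F_K$ we also assume that $T\ge\omega/2$ and $w_i\ge2$. This is harmless, since neither replacing $T$ by $\omega-T$ nor doubling all numbers changes the answer to either problem. There are three further arguments $c,q,z$, and the strengths are
\[
\s(c)=2T+1,\quad \s(q)=T+1,\quad \s(z)=1,\quad \s(x_i)=w_i,\quad
\s(\bar x_i)=\begin{cases}w_i&\text{if }i\in I_\forall,\\ w_i-1&\text{if }i\in I_\exists.\end{cases}
\]
The further attacks are
\[
c\to c,\qquad c\leftrightarrow q,\qquad c\to z,\qquad x_i\to c,\ \ x_i\to q\quad(i\in[n]),\qquad c\to x_i,\ \ z\to x_i\quad(i\in I_\exists).
\]
Without the leaves $\bar x_i$, its graph is a minor of $K_{3,n+2}$. If $I_\exists=\emptyset$, then $z$ is a leaf too, and the rest is a minor of $K_{2,n+1}$.

\begin{lemma}\label{lem:gadget}
The following hold in $F_\Theta$ for $X\in\{S,W\}$, and in $F_K$ for $X=W$.
\begin{enumerate}
\item[(a)] Every consistent set of universal items is $X$-admissible, and is not $X$-stable.
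\item[(b)] Every other $X$-admissible set contains $q$, and its set of items is $\Lambda(I)$ for some solution $I$.
\item[(c)] For every solution $I$, some $X$-stable extension contains $\Lambda(I)\cup\{q\}$.
\end{enumerate}
\end{lemma}

\begin{proof}
A universal item individually defeats its only attacker, and items alone cannot defeat $c$. This gives (a). Let $E$ be any other admissible set, and let $I=\{i\mid x_i\in E\}$. The items of $E$ are consistent, so $E$ contains an argument that is not a universal item.

In $F_\Theta$, that argument is individually defeated by $c$ or $\bar c$, so $E$ defeats one of the two. Since $\omega<M$, we have
\[
c\in E^+\ \Rightarrow\ q\in E\ \Rightarrow\ \bar c\in E^+\ \Rightarrow\ \bar q\in E\ \Rightarrow\ c\in E^+ .
\]
All four statements therefore hold. With $\bar I=\{i\mid\bar x_i\in E\}$, we get $w(I)\ge T$ and $w(\bar I)\ge\omega-T$. As $I$ and $\bar I$ are disjoint, they partition $[n]$, and $w(I)=T$. For (c), the set $\Lambda(I)\cup\{q,\bar q\}$ contains no attack and defeats all other arguments.

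In $F_K$, the arguments $q$, $z$ and $x_i$ with $i\in I_\exists$ are individually defeated by $c$. If $\bar x_i\in E$ with $i\in I_\exists$, then $E$ defeats $x_i$, which requires $z\in E$. So $c\in E^+$ in every case. Since $\omega\le2T$, this forces $q\in E$ and $w(I)\ge T$. As $E$ defends $q$, the undefeated $x_i$ have total strength at most $T$, and they include those with $i\in I$. Hence $w(I)=T$, and every $x_i$ with $i\notin I$ is defeated. This requires $\bar x_i\in E$, because $\s(z)<w_i$. For (c), consider $\Lambda(I)\cup\{q,z\}$. Within this set, $q$ is attacked with strength $T$, each $x_i$ with strength at most $1$, and nothing else is attacked. So the set is weakly conflict-free, and it defeats all other arguments.
\end{proof}

\begin{example}
Let $w_1=2$, $w_2=3$, $T=3$ and $I_\forall=\{1\}$. The only solution is $\{2\}$. The preferred extensions of $F_\Theta$ are $\{\bar x_1,x_2,q,\bar q\}$ and $\{x_1\}$. The second one records a universal choice that cannot be completed.
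\end{example}

\begin{proposition}\label{prop:hard}
Let $\C$ be an addable class.
\begin{enumerate}
\item If $\C$ contains every $\Theta_t$, or if $X=W$ and $\C$ contains every $K_{2,t}$, then $X$-Cred and $\stb$-$X$-Cred are $\NP$-hard on $\C$, and $\stb$-$X$-Skep is $\coNP$-hard on $\C$.
\item If $\C$ contains every $\Theta_t$, or if $X=W$ and $\C$ contains every $K_{3,t}$, then $\pr$-$X$-Ver is $\coNP$-hard and $\pr$-$X$-Skep is $\Pi_2^P$-hard on $\C$.
\end{enumerate}
\end{proposition}

\begin{proof}
Use $F_\Theta$ if $\C$ contains every $\Theta_t$, and $F_K$ otherwise. In each case below, all blocks of the graph are in $\C$, so the graph is in $\C$. We apply Lemma~\ref{lem:gadget}.

For the first item, take $I_\exists=\emptyset$. If there is a solution, then $q$ is in a stable extension. If there is none, then $q$ is in no admissible set, and there is no stable extension. In particular, the self-attacking argument $c$ is in every stable extension iff there is no solution.

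For the second item, first take $I_\forall=\emptyset$. Then $\emptyset$ is preferred iff there is no solution. Now take a general quantified instance. If it is positive, then each consistent set of universal items is contained in $\Lambda(I)$ for some solution $I$, so by (c) it is not preferred. By (b), every preferred extension then contains $q$. If some $J\subseteq I_\forall$ extends to no solution, then $\{x_i\mid i\in J\}\cup\{\bar x_i\mid i\in I_\forall\setminus J\}$ is preferred by (a) and (b), and it omits $q$.
\end{proof}

Except for the stable semantics, self-attacks are only a convenience in these reductions. A self-attack on $p$ can be replaced by three new arguments of strength $\s(p)$ with attacks $u_1\to u_2\to u_3\to u_1\to p$. No admissible set contains or defeats any $u_j$, so the admissible sets do not change. The new blocks are a triangle and an edge.

\subsection{Algorithms}

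\paragraph{Bipartite Graphs}
We start with skeptical acceptance on forests. The deletion procedure in the next proof is the one that Dunne \cite{Dunne} uses for bipartite AFs.

\begin{proposition}\label{prop:bip}
For $X\in\{S,W\}$, $\pr$-$X$-Skep is in $\PT$ on bipartite graphs.
\end{proposition}

\begin{proof}
Let $P$ and $Q$ be the sets of non-self-attacking arguments on the two sides. A self-attacking query is never accepted, so we may assume that the query $q$ is in $P$. Subsets of $P$ and of $Q$ are strongly conflict-free, and defense is monotone. So each such subset $D$ has a greatest admissible subset $g(D)$, which we find by repeatedly deleting undefended arguments.

If $E$ is admissible, then so are $E\cap P$ and $E\cap Q$, because the members of $E$ that attack an attacker of $a\in E$ are on the same side as $a$. Conversely, let $U\subseteq P$ and $V\subseteq Q$ be admissible. We claim that $U\cup V$ is $X$-admissible iff it contains no clash. Only weak conflict-freeness in the absence of clashes needs a proof. Suppose that $U\cup V$ defeats one of its members, and choose such a member $a$ of minimum strength. Since $U\cup V$ defends $a$, it defeats some attacker $b\in U\cup V$ of $a$. As there is no clash, $\s(b)<\s(a)$, a contradiction.

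Let $V^*=g(Q)$, and let $U^*=g(\{a\in P\mid a\text{ clashes with no member of }V^*\})$. By the above, $U^*\cup V^*$ is preferred. Any preferred extension $E$ satisfies $E\cap Q\subseteq V^*$, so $E\cup U^*$ is admissible and $U^*\subseteq E$. Hence $q$ is skeptically accepted iff $q\in U^*$.
\end{proof}

\paragraph{A Single Block}
Consider a StrAF with graph $H$ and a demand function $d$. Given labels for the neighbours of $m$, a label is \emph{feasible} for $m$ if, with this label, $m$ receives its demand and takes part in no clash between arguments labelled $\lin$. A feasible label is \emph{best} if it gives each neighbour at least as much credit as any other feasible label does. We call $m$ \emph{tame} if it has a best label whenever it has a feasible one. Since $\lund$ gives no credit, we have the following.

\begin{observation}\label{obs:tame}
If $m$ is not tame, then for some labelling of its neighbours both $\lin$ and $\lout$ are feasible for $m$, and $m$ attacks a neighbour labelled $\lin$ and a neighbour labelled $\lout$.
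\end{observation}

The next algorithm keeps only Pareto-optimal partial sums, as in the knapsack algorithm of Nemhauser and Ullmann \cite{NU}. Lemma~\ref{lem:sep} bounds their number.

\begin{lemma}\label{lem:block}
Fix $t$. Let $H$ be an edge or a $2$-connected $\Theta_t$-minor-free graph, let $r\in V(H)$, and suppose that all heavy vertices other than $r$ are tame. For a label $\lambda$, consider the clash-free labellings of $H$ that give $\lambda$ to $r$ and meet the demands of all other vertices. In polynomial time we can decide whether there is one and, if so, compute the largest credit $\mu(\lambda)$ that $r$ receives in one.
\end{lemma}

\begin{proof}
The case of an edge is immediate. Otherwise take a nice tree decomposition of width at most $k(t)$, with empty leaf bags and root bag $\{r\}$. At a node, let $B$ be the bag and let $U$ be the set of vertices already forgotten. Then $r\notin U$, and all neighbours of $U$ are in $U\cup B$. A \emph{partial solution} is a clash-free labelling of $U\cup B$ that meets the demands of $U$. Its \emph{vector} lists the credit that each $b\in B$ receives from $U$. For each labelling of $B$, we store the coordinatewise maximal vectors of the partial solutions that extend it.

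When a vertex is introduced, we try its three labels, check for clashes in the bag, and add a zero coordinate. When a vertex $v$ is forgotten, we check that its coordinate plus its credit from the bag meets its demand, drop this coordinate, and add the credit given by $v$ to the other coordinates. At a join node we add pairs of vectors that have the same labelling of $B$. These operations are monotone, so we may discard dominated vectors after each one. The table at the root gives $\mu$. It remains to bound the size of the tables.

Take the set $Z$ and the partition that Lemma~\ref{lem:sep} gives for $B$. Fix a labelling $\zeta$ of $Z\cap(U\cup B)$ that extends to a partial solution. We claim that one such extension has a vector that dominates the vectors of all the others. Each table then has at most $3^{|Z|}=|V(H)|^{O(1)}$ entries.

Let $Y$ be the set of heavy vertices $m\in U\setminus Z$ with $N(m)\subseteq Z$. The labels of their neighbours are fixed by $\zeta$, so we can fix a best label for each $m\in Y$. Call a partial solution \emph{normal} if it extends $\zeta$ and uses these labels. If we give the vertices of $Y$ their best labels in any partial solution that extends $\zeta$, then their demands are met, no clash appears, and no vertex outside $Y$ loses credit. So each such partial solution is dominated by a normal one.

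By Lemma~\ref{lem:sep}, an edge within $U\cup B$ that joins different parts has both ends in $Z\cup Y$, where all normal partial solutions agree. We may therefore label each part according to its own normal partial solution. Every vertex and its neighbours then carry the same labels as in the solution chosen for the part of that vertex, so the result is a partial solution. Each part contains at most one $b\in B$. For a part that contains one, choose a normal solution that maximizes the coordinate of $b$. The combined solution maximizes all coordinates at once, which proves the claim.
\end{proof}

\paragraph{Eliminating Blocks}
To decide whether a $d$-legal labelling exists, choose a root in each connected component of the graph. The \emph{top} of a block is its vertex closest to the root. For a non-root vertex $m$, let $D_m$ consist of $m$ and the vertices that $m$ separates from the root.

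We treat the blocks from the leaves upwards. A block $H$ with top $r$ is treated once $D_m\setminus\{m\}$ has been deleted for every $m\in V(H)\setminus\{r\}$. We compute $\mu$ for $H$ with the current demands, and delete $V(H)\setminus\{r\}$. We then replace each $d(r,\lambda)$ by $d(r,\lambda)-\mu(\lambda)$, or by $+\infty$ if $\mu(\lambda)$ is undefined. The deleted vertices interact with the rest only through the label of $r$ and the credit that $r$ receives, so this step preserves the answer. At the end, we check that each root has a label of demand at most $0$.

Induction on the blocks also gives the following invariant.
\begin{description}
\item[$(\ast)$] When $H$ is treated, a vertex $m\ne r$ of $H$ has current demand $d(m,\lambda)\le0$ iff the StrAF induced by $D_m$ has a labelling that gives $\lambda$ to $m$ and is legal for the initial demands.
\end{description}
On $\Theta_t$-minor-free graphs, the procedure takes polynomial time provided that the tameness hypothesis of Lemma~\ref{lem:block} holds at each step. Here heaviness and tameness refer to the block being treated and to the current demands.

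\begin{proposition}\label{prop:alg}
Fix $t$. The problems $X$-Cred, $\pr$-$X$-Ver, $\stb$-$X$-Cred and $\stb$-$X$-Skep are in $\PT$
\begin{enumerate}
\item for $X=S$, on $\Theta_t$-minor-free graphs;
\item for $X=W$, on $K_{2,t}$-minor-free graphs.
\end{enumerate}
\end{proposition}

\begin{proof}
If $X=S$, a neighbour labelled $\lin$ makes $\lin$ infeasible. By Observation~\ref{obs:tame} every vertex is tame, whatever the demands. A $K_{2,t}$-minor-free graph is $\Theta_t$-minor-free, and its blocks have no heavy vertices, because vertices of $2$-connected graphs have degree at least two. In both cases we can therefore decide in polynomial time, for any $d$, whether a $d$-legal labelling exists.

By forbidding labels in $d_0$ and using Lemma~\ref{lem:label}, we can test whether a given set is contained in an admissible set, and whether some stable extension contains or omits a given argument. This solves the acceptance problems. Finally, a set $E$ is preferred iff it is admissible and no $E\cup\{a\}$ with $a\notin E$ is contained in an admissible set.
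\end{proof}

Weak verification remains tractable on some graphs for which weak credulous acceptance is hard.

\begin{proposition}\label{prop:weakver}
For fixed $t$, $\pr$-$W$-Ver is in $\PT$ on graphs that have neither $\Theta_t$ nor $K_{3,t}$ as a minor.
\end{proposition}

\begin{proof}
First check that the given set $E$ is weakly admissible. For each $a\notin E\cup E^+$, modify $d_0$ so that only $\lin$ is allowed on $E\cup\{a\}$ and only $\lout$ is allowed on $E^+$. By Lemma~\ref{lem:label}, $E$ fails to be preferred iff a legal labelling exists for some $a$. We run the elimination procedure for each $a$, with one addition. Before treating a block $H$ with top $r$, we look for $m\in V(H)\setminus\{r\}$ with $m\notin E^+$ and current demand $d(m,\lout)\le0$.

If there is one, we stop and answer that $E$ is not preferred. To justify this, note that $m\notin E$, since $\lout$ is allowed at $m$. So $L_E(m)=\lund$. By $(\ast)$, $D_m$ has a legal labelling in which $m$ is $\lout$. Extend it by $L_E$ outside $D_m$. Only $m$ has neighbours outside $D_m$, and it gave no credit under $L_E$, so the result is $d_0$-legal. Its arguments labelled $\lin$ form an admissible set that contains $E$ and defeats $m$. This set differs from $E$, because $m\notin E^+$.

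If there is no such vertex, we show that every heavy vertex $m\ne r$ of $H$ is tame, so that Lemma~\ref{lem:block} applies. If $m\in E^+$, at most one label is feasible. Otherwise $d(m,\lout)>0$. Since there is no $K_{3,t}$, the vertex $m$ has exactly two neighbours in $H$. Suppose that $m$ is not tame, and take the labelling from Observation~\ref{obs:tame}. One neighbour $x$ is labelled $\lin$, the other is labelled $\lout$, and $m\to x$. As $\lout$ is feasible, $m$ receives positive credit with that label, and this credit can only come from $x$. So $m\leftrightarrow x$, and one of the two individually defeats the other. They clash, so $\lin$ is not feasible for $m$, a contradiction.
\end{proof}

\subsection{The Classification}

Every addable class $\C$ has exactly one of the following types.
\begin{description}
\item[I.] $\C$ is the class of forests.
\item[II.] $\C$ contains the triangle, but not every $K_{2,t}$. Examples are cacti and outerplanar graphs.
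\item[III.] $\C$ contains every $K_{2,t}$, but neither every $K_{3,t}$ nor every $\Theta_t$. An example is the class of graphs with no cycle longer than five.
\item[IV.] $\C$ contains every $K_{3,t}$, but not every $\Theta_t$. An example is the class of $\Theta_3$-minor-free graphs: $\Theta_3$ has four disjoint edges, while every minor of $K_{3,t}$ has a vertex cover of size at most three.
\item[V.] $\C$ contains every $\Theta_t$. Examples are the graphs of treewidth at most two and the planar graphs.
\end{description}

\begin{table}[ht]
\centering
\begin{tabular}{l|c|c|c|c|c}
 & I & II & III & IV & V\\ \hline
$W$-Cred & $\PT$ & $\PT$ & $\NP$-c & $\NP$-c & $\NP$-c\\
$\pr$-$W$-Ver & $\PT$ & $\PT$ & $\PT$ & $\coNP$-c & $\coNP$-c\\
$\pr$-$W$-Skep & $\PT$ & $\coNP$-c & $\coNP$-c & $\Pi_2^P$-c & $\Pi_2^P$-c\\ \hline
$S$-Cred & $\PT$ & $\PT$ & $\PT$ & $\PT$ & $\NP$-c\\
$\pr$-$S$-Ver & $\PT$ & $\PT$ & $\PT$ & $\PT$ & $\coNP$-c\\
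$\pr$-$S$-Skep & $\PT$ & $\coNP$-c & $\coNP$-c & $\coNP$-c & $\Pi_2^P$-c
\end{tabular}
\caption{Complexity by type of graph class, for summed binary strengths. The suffix ``-c'' stands for completeness.}
\label{tab:main}
\end{table}

\begin{theorem}[Classification]\label{thm:main}
Let $\C$ be a class of graphs defined by $2$-connected excluded minors. For StrAFs with graph in $\C$, the sum operator and positive strengths in binary, the complexity of $X$-Cred, $\pr$-$X$-Ver and $\pr$-$X$-Skep is given by Table~\ref{tab:main}. Where the entry for $X$-Cred is $\PT$, the problems $\stb$-$X$-Cred and $\stb$-$X$-Skep are in $\PT$. Elsewhere they are $\NP$-complete and $\coNP$-complete respectively.
\end{theorem}

\begin{proof}
Each of the sequences $K_{2,t}$, $K_{3,t}$ and $\Theta_t$ increases under taking subgraphs. So there is one $t$ such that, for each sequence not contained in $\C$, its $t$-th member is a minor of no graph in $\C$.

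Proposition~\ref{prop:alg} gives the polynomial bounds for credulous acceptance, verification and stable reasoning, in types I--IV for $X=S$ and in types I--II for $X=W$. Proposition~\ref{prop:weakver} covers $\pr$-$W$-Ver in type III, and Proposition~\ref{prop:bip} covers $\pr$-$X$-Skep in type I. Whenever $\pr$-$X$-Ver is in $\PT$, the problem $\pr$-$X$-Skep is in $\coNP$, as we can guess a preferred extension that omits the query. It is $\coNP$-hard in types II--V by Proposition~\ref{prop:cactus}. All remaining claims follow from Proposition~\ref{prop:hard} and the upper bounds for arbitrary graphs.
\end{proof}

All our hard instances have treewidth at most three. The corresponding problems for AFs are polynomial on such graphs \cite{Dunne,DPW}, so none of these lower bounds could have been inherited from AFs unless $\PT=\NP$.

\subsection{Small Strengths}\label{sec:unary}

The reductions above use exponentially large strengths. At bounded treewidth, this is unavoidable for credulous acceptance and verification unless $\PT=\NP$. Skeptical acceptance stays intractable without them.

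\begin{theorem}\label{thm:unary}
Fix $k\ge3$ and $X\in\{S,W\}$. For StrAFs with the sum operator, positive strengths in unary and graphs of treewidth at most $k$, the problems $X$-Cred and $\pr$-$X$-Ver are in $\PT$, and $\pr$-$X$-Skep is $\coNP$-complete.
\end{theorem}

\begin{proof}
Run the dynamic program from the proof of Lemma~\ref{lem:block} on a decomposition of the whole graph, with an empty root bag. Its tables have at most $3^{k+1}(\s(\A)+1)^{k+1}$ entries. So the existence of a legal labelling is decidable in polynomial time, and the upper bounds follow as before.

For hardness, let $\varphi$ be a CNF formula with clauses $1,\dots,m$, each having three literal occurrences. We use a progression-free sequence, obtained by the convexity idea of Behrend \cite{Behrend}. Let $\alpha_j=2mj^2+j$ for $j\in[m]$. If $\alpha_i+\alpha_j=2\alpha_l$, then reduction modulo $2m$ gives $i+j=2l$, since $|i+j-2l|<2m$. Hence $i^2+j^2=2l^2$, and so $i=j=l$.

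Let $\Delta=7\alpha_m$ and $T=13\Delta$. Give the three occurrences in clause $j$ the weights
\[
4\Delta+\alpha_j,\qquad 4\Delta+\alpha_j,\qquad 5\Delta-2\alpha_j .
\]
All weights lie strictly between $4\Delta$ and $5\Delta$, so every solution has three elements. If $h$ of them are third occurrences, their sum differs from $(12+h)\Delta$ by at most $6\alpha_m<\Delta$. So $h=1$, and the property of the sequence shows that all three come from one clause. Thus the solutions are exactly the $m$ clauses.

Build $F_\Theta$ for these numbers, with $I_\forall=\emptyset$. For each variable $v$, add \emph{literals} $v\leftrightarrow\neg v$ of strength $M$. Let each literal attack the items $x_i$ that correspond to its occurrences. All strengths are polynomial in $m$. Deleting $c$ and $\bar c$ leaves a forest, so the treewidth is at most three.

Every consistent set of literals is admissible. Suppose that an admissible set $E$ contains an argument of $F_\Theta$. The attackers of $c$ and $\bar c$ have not changed, so the proof of Lemma~\ref{lem:gadget}(b) shows that $E$ contains $q$ and $\Lambda(I)$ for some clause $I$. By conflict-freeness, $E$ then contains no literal of that clause.

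If an assignment satisfies $\varphi$, its set of true literals is therefore a preferred extension without $q$. Now let $\varphi$ be unsatisfiable. An admissible set without $q$ consists of literals, so it is contained in the set $\tau$ of true literals of some assignment. This assignment falsifies a clause $I$. The set $\tau\cup\Lambda(I)\cup\{q,\bar q\}$ is strongly conflict-free and defeats all other arguments, so it is a strictly larger admissible set. Hence $q$ is skeptically accepted iff $\varphi$ is unsatisfiable.
\end{proof}

\section{Conclusion}

On arbitrary graphs, StrAFs and AFs have the same complexity for the problems considered here \cite{BMMR,RMDM}. We have shown that, for summed binary strengths, this agreement does not survive structural restrictions unless $\PT=\NP$. Among the classes defined by $2$-connected excluded minors, skeptical preferred acceptance is polynomial on forests and $\coNP$-hard on every other class, and it reaches its full complexity at treewidth two. Credulous acceptance and verification stay polynomial on larger classes, including outerplanar graphs, and the boundary differs between the weak and the strong semantics. The Barab\'asi--Albert benchmarks of \cite{BMMR} attach each new argument by a single edge, so they fall under type I. Our reductions provide hard instances that are also sparse.

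Several questions remain open. One is the complexity of skeptical preferred acceptance for unary strengths at treewidth two. Others are the classification of minor-closed classes that are not addable, and the effect of aggregation operators other than the sum.

\end{document}
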